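# Pairwise Optimal Transports Always Retain a Feature: A 1/d Law for All-to-All Condition Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what survives when a sample is moved by optimal transport to a randomly chosen condition. This is the operation that the all-to-all flow matching model of Ikeda et al. targets in the large-sample limit. We prove that, for every family of atomless distributions on $\mathbb R^d$, some conditionally centered feature keeps a correlation of order at least $1/(d\log 2d)$ across the transfer. The bound does not depend on the number of conditions or on any similarity between the distributions. It improves to order $1/d$ for symmetric or log-concave distributions. Up to further logarithms, the feature can be made independent of the condition. Conversely, we construct an atomless family with unique, invertible optimal maps in which no such feature keeps a correlation above $2/d$.

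## 1 Introduction

Condition transfer changes one attribute of a sample, such as a physical property of a molecule, and should leave the rest recognizable. Ikeda et al. [1] approach this task through optimal transport (OT). Their method, A2A-FM, learns the OT between every pair of conditional distributions $P_c$ and $P_{c'}$.

To explain why this works, they appeal to functional representation [2]. A sample splits into its condition $C$ and an independent feature $Z$, and one hopes that OT changes $C$ while keeping $Z$. They observe that this happens in dimension one and under a separation condition [1, Sec. 6].

A difficulty is that pairwise OT is not cycle consistent. A round trip through several conditions rearranges the samples, so there need not be a common notion of content for the maps to preserve. This raises a question: **can pairwise OT scramble every feature, or must it retain one?**

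This paper shows that it must retain one, and that the worst-case amount is $d^{-1+o(1)}$. The main contributions are as follows.

- We prove a lower bound on the retained correlation for all atomless families. It is attained by one of $d+1$ explicit features, computed from each $P_c$ separately.
- We construct a family with unique optimal maps whose best correlation is exactly $1/\lceil d/2\rceil$.
- We determine the worst case up to absolute constants for symmetric families, log-concave families, and families of bounded kurtosis.

## 2 Preliminaries

Let $P$ be a distribution on $\mathbb R^d\times\mathcal C$, where $\mathcal C$ is a standard Borel space. Write $\nu$ for its marginal on $\mathcal C$ and $P_c$ for its conditional distributions. Throughout, each $P_c$ has a finite second moment and is not a point mass. We write $\log$ for $\log_2$, and $\gtrsim$ for an inequality up to a positive absolute constant.

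### 2.1 Optimal Transport (OT)

A coupling of two distributions is optimal if it minimizes $\mathbb E|X-X'|^2$, or equivalently maximizes $\mathbb E\langle X,X'\rangle$. Its support is then cyclically monotone [3, Prop. 2.24]: for any support points $(x_i,y_i)_{i\le n}$ and any permutation $\pi$,

$$\sum_i\langle x_i,y_{\pi(i)}\rangle\le\sum_i\langle x_i,y_i\rangle.\tag{1}$$

This property is unchanged if either marginal is translated or multiplied by a positive scalar.

### 2.2 All-to-all plans

An *all-to-all plan* $\Pi$ is the law of a quadruple $(X,C,X',C')$ such that $C,C'$ are independent with law $\nu$ and, given $(C,C')$, the pair $(X,X')$ is an optimal coupling of $P_C$ and $P_{C'}$. The limit of the A2A-FM couplings in [1, Prop. 3.1] is such a plan. When optimal couplings are not unique, our lower bounds hold for every choice.

## 3 Purpose and Method

In this section, we define the quantity of interest, describe the features that control it, and state the guarantee.

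**Retention:** We define

$$\lambda(\Pi)=\sup\Big\{\mathbb E[f(X,C)f(X',C')]\;:\;\mathbb E[f(X,C)\mid C]=0,\ \ \mathbb Ef(X,C)^2=1\Big\}.$$

This is the largest correlation between the values of one feature before and after the transfer. It is a one-sided version of maximal correlation [4]. For independent resampling from $P_{C'}$ it would be $0$. For cycle-consistent maps it is $1$.

**Independent features:** An *encoder* is a Markov kernel that produces a real variable $Z$ from $(X,C)$. Let $Z'$ be its output on $(X',C')$, with fresh noise. If $Z$ is independent of $C$ and has finite positive variance, then

$$\operatorname{Corr}(Z,Z')\le\lambda(\Pi).\tag{2}$$

To see this, take $f=\mathbb E[Z\mid X,C]-\mathbb EZ$ and use $\lambda(\Pi)\ge0$ (Appendix A.1).

### 3.1 Features and procedure

Fix $R>0$, and let $\chi$ be the projection onto the ball $\{|u|\le R\}$. For each condition, choose a center $m_c$ and a scale $s_c>0$ such that

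$$F(x,c)=\chi\Big(\frac{x-m_c}{s_c}\Big)\quad\text{satisfies}\quad\mathbb E[F\mid C]=0,\quad\mathbb E[|F|^2\mid C]=1.\tag{3}$$

This is a multivariate form of Huber's joint estimate of location and scale [5]. Lemma A.1 shows that it exists. Define also the outlier score

$$w=|F|\,\mathbf 1\{|F|>\sqrt R\}.\tag{4}$$

Our candidate features are the $d$ coordinates of $F$ and the function $w-\mathbb E[w\mid C]$. Computing them requires no transport map.

### 3.2 Intuition behind the features

Suppose first that $P_c$ is uniform on $\{\pm v_c\}$ for a unit vector $v_c$. OT matches the points according to the sign of $\langle v_c,v_{c'}\rangle$, so

$$\mathbb E\langle X,X'\rangle=\mathbb E|\langle v_C,v_{C'}\rangle|\ge\mathbb E\langle v_C,v_{C'}\rangle^2\ge1/d.\tag{5}$$

The last step is Welch's inequality [6]. Hence one coordinate retains correlation $1/d$.

Standardized coordinates do not suffice in general, even for $d=1$. Let $P_c$ be the law of $e^{c\xi}$, with $\xi$ standard normal and $c$ uniform on $\{n,2n,\dots,n^2\}$. The standardized coordinate retains a correlation tending to zero with $n$.

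Clipping controls the tails, but the clipped coupling need not be optimal. We show that it is still nearly optimal, in the sense needed for (5), unless outliers are matched to outliers unusually often. In that case the outlier score is itself retained.

### 3.3 Theoretical guarantee

For $0<\alpha\le1$, call the family *$\alpha$-spread* if no $P_c$ has an atom of mass greater than $1-\alpha$. Atomless families are $1$-spread. Define the mean kurtosis by

$$\kappa=\int\frac{\mathbb E_{P_c}|X-\mathbb E_{P_c}X|^4}{(\mathbb E_{P_c}|X-\mathbb E_{P_c}X|^2)^2}\,d\nu(c).$$

All proofs are given in Appendix A.

**Theorem 3.1.** *Let $\Pi$ be an all-to-all plan of a family on $\mathbb R^d$.*

*(i) If the family is $\alpha$-spread, then*

$$\lambda(\Pi)\ge\frac1{14000\,d\log(2d/\alpha)}.$$

*One of the $d+1$ features of Section 3.1 retains at least this correlation, with $R$ depending only on $d$ and $\alpha$.*

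*(ii) If, in addition, every $P_c$ is symmetric about its mean, then*

$$\lambda(\Pi)\ge\frac1{64\,d\log(2/\alpha)}.$$

*(iii) For any family with $\kappa<\infty$,*

$$\lambda(\Pi)\ge\frac1{320\,d\log(2\kappa)}.$$

Log-concave distributions have kurtosis bounded by an absolute constant, by Borell's lemma. For them, (iii) gives $\lambda(\Pi)\gtrsim1/d$.

The next result supplies a feature that is fully independent of the condition, as in the explanation proposed in [1].

**Theorem 3.2.** *Let $\Pi$ be an all-to-all plan of a $\frac12$-spread family on $\mathbb R^d$.*

*(i) There is an encoder with $Z$ independent of $C$ and $\operatorname{Corr}(Z,Z')\gtrsim1/(d\log^3 2d)$.*

*(ii) If every $P_c$ is symmetric about its mean, there is an encoder whose output is a fair bit, independent of $C$, with $\Pr(Z=Z')-\frac12\gtrsim1/d$.*

## 4 Related Works

Families whose optimal maps compose exactly are called compatible [7, 8]. They include the atomless families on the line and have retention one.

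Recent work describes how compatibility fails. Abdelgalil and Georgiou [9] show that, on a closed manifold, every element of the identity component of the measure-preserving diffeomorphism group arises from a loop of optimal maps. Wang, Zhang and Zhou [10] bound the extra energy needed to realize a smooth two-parameter family coherently. Theorem 3.1 goes in the other direction: it limits the inconsistency of an arbitrary family when all pairs are averaged.

The closest mathematical precedent is Forster's theorem [11]. It states that a $K\times K$ sign matrix realized by inner products in $\mathbb R^d$ has operator norm at least $K/d$. For two-point distributions, optimal couplings are signs, and (5) is the core of his argument. Theorem 3.1 extends this case, with the same vectors on both sides, from signs to arbitrary optimal couplings. The new step is to obtain a bound independent of the support sizes and the tails. To our knowledge, no such bound was known.

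The encoders in Theorem 3.2 use random projection and truncation, a rounding technique familiar from [12].

## 5 Extremal Examples

For a first example, let $c$ be uniform on $\{1,\dots,d\}$ and let $P_c$ be uniform on the segment $[-e_c,e_c]$. Between different segments the independent coupling is optimal. With that choice, $\lambda(\Pi)=1/d$.

This example relies on ties. Part (i) below shows that deterministic, uniquely determined transfers can do almost as badly.

**Theorem 5.1.** *Let $d\ge1$.*

*(i) There is an atomless, symmetric, uniformly bounded family on $\mathbb R^d$ with $\kappa<2$ for which every optimal coupling is unique and induced by a bijection of the supports, and*

$$\lambda(\Pi)=1/\lceil d/2\rceil.$$

*Moreover, $|\operatorname{Corr}(f(X,C),g(X',C'))|\le1/\lceil d/2\rceil$ for all nonzero conditionally centered $f,g\in L^2(P)$.*

*(ii) For every $n\ge1$, there is a symmetric, $4^{-n}$-spread family with $\kappa\le4^n$ and an all-to-all plan with $\lambda(\Pi)\le6/(dn)$.*

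Combining these examples with Theorem 3.1 gives the following values of $\inf\lambda(\Pi)$, up to absolute constants.

| Class of families on $\mathbb R^d$ | Worst-case retention |
|---|---|
| Atomless | between $1/(d\log 2d)$ and $1/d$ |
| Log-concave | $1/d$ |
| Symmetric and $\alpha$-spread | $1/(d\log(2/\alpha))$ |
| $\alpha$-spread, with $\alpha\le1/d$ | $1/(d\log(2/\alpha))$ |
| Mean kurtosis at most $\kappa$, with $\kappa\ge2$ | $1/(d\log\kappa)$ |

By (2), Theorem 3.2(ii) also has the optimal order. Letting $n\to\infty$ in Theorem 5.1(ii) shows that the restriction on atoms cannot simply be dropped.

## 6 Discussion

**Cycle consistency:** A2A-FM can enforce $T_{c'\to c}=T_{c\to c'}^{-1}$, but it does not impose cycle consistency. Our result gives a further constraint that optimal maps obey automatically.

Take $K\ge3$ clouds in $\mathbb R^d$, each with $N\ge2$ distinct points. Form the symmetric $KN\times KN$ matrix whose blocks are their optimal matchings, as in permutation synchronization [13]. Its second eigenvalue is

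$$K\lambda(\Pi)\gtrsim\frac K{d\log 2d}\qquad\text{for every }N.$$

In contrast, Ramanujan coverings of the complete graph [14] give, for every $N$, systems of mutually inverse matchings with second eigenvalue at most $1+2\sqrt{K-2}$. Such a system cannot consist of optimal matchings unless $d\log2d\gtrsim\sqrt K$.

**What optimality explains:** Some retention follows from optimality alone. Theorem 5.1 shows that strong retention in high dimension must come from further structure in the data.

**Limitations:** For general atomless families, a factor $\log 2d$ remains between our bounds. The extremal families are singular, and we do not determine whether families with densities satisfy a better bound. The results concern the limiting plan, so they do not include the error of a trained network.

## 7 Conclusion

We showed that all-to-all optimal transport between atomless distributions always retains part of a feature independent of the condition. The worst-case correlation is $d^{-1+o(1)}$, and it has exact order $1/d$ for symmetric families.

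# Technical Appendices

## A Theories

### A.1 Notations

Write $\lambda=\lambda(\Pi)$. Matrices and tuples of matrices carry the Frobenius inner product. For a square-integrable function $H(x,c)$ with values in a Euclidean space, put

$$Q(H)=\mathbb E\langle H(X,C),H(X',C')\rangle,\qquad H^\circ=H-\mathbb E[H\mid C].$$

The conditions are independent, and given $(C,C')$ the variables $X,X'$ have laws $P_C,P_{C'}$. Expanding $H=H^\circ+\mathbb E[H\mid C]$ therefore gives

$$Q(H)=Q(H^\circ)+|\mathbb EH|^2.\tag{6}$$

Applying the definition of $\lambda$ to each coordinate gives $Q(H^\circ)\le\lambda\,\mathbb E|H^\circ|^2$. If $H$ is $x$ standardized by the conditional mean and total variance, then $Q(H)\ge0$, because an optimal coupling does at least as well as the independent one. Hence $\lambda\ge0$, and for every $H$,

$$Q(H)\le\lambda\,\mathbb E|H|^2+|\mathbb EH|^2.\tag{7}$$

Let $(\tilde X,\tilde X')$ be a conditionally independent copy of $(X,X')$ given $(C,C')$. Once centers and scales have been chosen, we write

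$$x=\frac{X-m_C}{s_C},\qquad y=\frac{X'-m_{C'}}{s_{C'}},\qquad U=F(X,C),\qquad V=F(X',C').$$

A tilde denotes the same quantity computed from $(\tilde X,C,\tilde X',C')$. The pairs $(X,C)$ and $(\tilde X',C')$ are independent with law $P$. Thus **$U$ and $\tilde V$ are i.i.d.**

### A.2 Two lemmas

**Lemma A.1.** *If the family is $\alpha$-spread and $R^2\alpha>1$, there are measurable $m_c$ and $s_c>0$ satisfying (3). If every $P_c$ is symmetric, $m_c$ can be taken to be its mean.*

*Proof.* Let $\rho(z)=|z|^2/2$ for $|z|\le R$, and $\rho(z)=R|z|-R^2/2$ otherwise. Then $\nabla\rho=\chi$. For $X\sim P_c$, define

$$J(m,s)=s\,\mathbb E\rho\Big(\frac{X-m}s\Big)+\frac s2,\qquad J(m,0)=R\,\mathbb E|X-m|.$$

Since $R|z|-R^2/2\le\rho(z)\le R|z|$ and $J\ge s/2$, the function $J$ is continuous and coercive on $\mathbb R^d\times[0,\infty)$. For $s>0$,

$$\nabla_mJ=-\mathbb E\chi\Big(\frac{X-m}s\Big),\qquad\partial_sJ=\frac12-\frac12\mathbb E\Big|\chi\Big(\frac{X-m}s\Big)\Big|^2.$$

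As $s\downarrow0$, the last expression tends to $(1-R^2\Pr(X\ne m))/2<0$. Every minimizer therefore has $s>0$ and satisfies (3). A measurable choice of minimizer exists because $J$ is measurable in $c$ and continuous in $(m,s)$ [15, Thm. 14.37].

In the symmetric case, fix $m$ at the mean and minimize over $s$. The centering equation holds because $\chi$ is odd. ∎

For an integer $L\ge0$, define the shells $S_0=\{|u|\le1\}$ and $S_k=\{2^{k-1}<|u|\le2^k\}$, and put

$$W(u,v)=\sum_{k=0}^L4^{k-1}\mathbf 1_{S_k}(u)\mathbf 1_{S_k}(v),\qquad\Psi(u)=\big(uu^\top\mathbf 1_{S_k}(u)\big)_{k=0}^L.$$

Two vectors in $S_k$ have inner product at most $4^k$ in modulus, so

$$0\le\langle\Psi(u),\Psi(v)\rangle\le4W(u,v)\,|\langle u,v\rangle|.\tag{8}$$

**Lemma A.2.** *Let $F$ be any $\mathbb R^d$-valued function with $\mathbb E[|F|^2\mid C]=1$, and put $\gamma=|\mathbb E\Psi(F)|^2$. Let $h\ge0$ be a function of $(X,C,X',C')$. Then:*

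*(a) $\gamma\ge\big(\mathbb E[|F|^2;\,|F|\le2^L]\big)^2\big/\big(d(L+1)\big)$.*

*(b) Both $\mathbb E[W(U,\tilde V)h]$ and $\mathbb E[W(U,\tilde V)\tilde h]$ are at most $\mathbb Eh$.*

*(c) If $\langle U,\tilde V\rangle\le h+\tilde h$ almost surely, then $\mathbb Eh\ge\gamma/16$.*

*Proof.* For (a), apply Cauchy–Schwarz to the $d(L+1)$ diagonal entries of $\mathbb E\Psi(F)$.

For (b), Chebyshev's inequality gives $4^{k-1}\Pr(F\in S_k\mid C)\le1$. Given $(X,C,X',C')$, the variable $\tilde X'$ has law $P_{C'}$, so the conditional expectation of $W(U,\tilde V)$ is at most one. This proves the first bound. For the second, condition on $(\tilde X,C,\tilde X',C')$.

For (c), write $W=W(U,\tilde V)$ and $t=\langle U,\tilde V\rangle$. Since $U,\tilde V$ are i.i.d.,

$$\mathbb E[Wt]=\sum_k4^{k-1}\big|\mathbb E[U;\,U\in S_k]\big|^2\ge0.$$

For the same reason, (8) gives $\mathbb E[W|t|]\ge\gamma/4$. Using (b),

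$$\gamma/8\le\mathbb E[Wt_+]\le\mathbb E[W(h+\tilde h)]\le2\,\mathbb Eh.\qquad∎$$

### A.3 Proof of Theorem 3.1

Fix $(C,C')$, and let $\mathbb E_*$ and $\Pr_*$ denote conditional expectation and probability. For any third support point $(x_0,y_0)$ of the normalized coupling, (1) gives

$$\langle x,\tilde y\rangle\le\langle x-x_0,y\rangle+\langle\tilde x,\tilde y-y_0\rangle+\langle x_0,y_0\rangle.\tag{9}$$

We begin with (iii), which needs no clipping.

**Proof of (iii).** Let $m_c$ be the mean of $P_c$ and $s_c^2$ its total variance. Take $F$ to be the unclipped standardization, so that $U=x$ and $V=y$. Put $q=\mathbb E_*\langle U,V\rangle\ge0$. Averaging (9) over $(x_0,y_0)$ gives

$$\langle U,\tilde V\rangle\le\langle U,V\rangle+\langle\tilde U,\tilde V\rangle+q.$$

This holds for any two support points. Taking them equal shows that $h=\langle U,V\rangle+q$ is nonnegative. Lemma A.2(c) and (7) now give

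$$\gamma/16\le\mathbb Eh=2Q(F)\le2\lambda.$$

Take $L=\lceil\frac12\log2\kappa\rceil$. Then $\mathbb E[|F|^2;|F|>2^L]\le\kappa4^{-L}\le\frac12$, and $L+1\le\frac52\log2\kappa$. Lemma A.2(a) gives $\gamma\ge1/(10d\log2\kappa)$, which proves (iii). ∎

**Proof of (i).** Put $\ell=\log(2d/\alpha)$, $L=\lceil4\ell\rceil+32$ and $R=2^L$. Take $F$ from Lemma A.1. By Lemma A.2(a), $\gamma\ge1/(d(L+1))$.

*Step 1: average over unclipped pairs.* Let $G=\{|U|<R,\ |V|<R\}$. On $G$ we have $U=x$ and $V=y$. By Chebyshev's inequality, $\Pr_*(G^c)\le2/R^2$, so $p:=\Pr_*(G)\ge\frac12$. Define

$$\bar u=\mathbb E_*[U\mid G],\qquad\bar v=\mathbb E_*[V\mid G],\qquad q=\mathbb E_*[\langle U,V\rangle\mid G].$$

Since $\mathbb E_*U=0$, Cauchy–Schwarz gives $|\bar u|\le2\,\mathbb E_*[|U|;G^c]\le3/R$. Likewise $|\bar v|\le3/R$. Averaging (9) over $(x_0,y_0)$ conditioned on $G$ yields

$$\langle x,\tilde y\rangle\le\langle x-\bar u,y\rangle+\langle\tilde x,\tilde y-\bar v\rangle+q.\tag{10}$$

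Taking the two points equal gives, on $G$,

$$\langle U,V\rangle+q\ge\langle\bar u,V\rangle+\langle U,\bar v\rangle.\tag{11}$$

Averaging (11) over $G$ gives $q\ge\langle\bar u,\bar v\rangle\ge-9/R^2$.

*Step 2: construct $h$.* Put $e=3(|U|+|V|)/R$ and

$$g=(\langle U,V\rangle+q_++e)\mathbf 1_G+|U||V|\mathbf 1_{G^c},\qquad h=g+e+\tfrac12q_+.$$

By (11), $g\ge\langle U,V\rangle_+$. We claim that $\langle U,\tilde V\rangle\le h+\tilde h$.

If $|V|=R$, then $\langle U,\tilde V\rangle\le R|U|=g$. If $|\tilde U|=R$, then $\langle U,\tilde V\rangle\le R|\tilde V|=\tilde g$. Otherwise $y=V$ and $\tilde x=\tilde U$, while $U=ax$ and $\tilde V=b\tilde y$ for some $a,b\in(0,1]$. Multiplying (10) by $ab$ gives

$$\langle U,\tilde V\rangle\le b\langle U,V\rangle+a\langle\tilde U,\tilde V\rangle+ab\big(q-\langle\bar u,V\rangle-\langle\tilde U,\bar v\rangle\big)\le g+\tilde g+q_++e+\tilde e.$$

This proves the claim. Lemma A.2(c) gives $\mathbb Eh\ge\gamma/16$.

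*Step 3: bound $\mathbb Eh$.* Let $D=\mathbb E_*[|U||V|;G^c]$. Since $\mathbb E_*e\le6/R$,

$$\mathbb E_*h\le\tfrac52q_++D+12/R.$$

From $q\ge-9/R^2$ and $p\ge\frac12$ we obtain

$$q_+\le2p\,(q+9/R^2)\le2\,\mathbb E_*\langle U,V\rangle+2D+18/R^2.$$

Averaging over the conditions gives

$$\gamma/16\le5Q(F)+6\,\mathbb ED+35/R.\tag{12}$$

*Step 4: use the outlier score.* Either both $|U|$ and $|V|$ exceed $\sqrt R$, or their product is at most $R^{3/2}$. With $w$ as in (4), this gives

$$\mathbb ED\le Q(w)+R^{3/2}\Pr(G^c)\le Q(w)+2R^{-1/2}.$$

Also $\mathbb Ew\le R^{-1/2}$, so (6) gives $Q(w)\le Q(w^\circ)+1/R$. Substituting into (12),

$$5Q(F)+6Q(w^\circ)\ge\frac1{16d(L+1)}-\frac{53}{\sqrt R}.$$

Since $L\ge36$, we have $2^{L/4}\ge13(L+1)$. We also have $2^{L/4}\ge512d$. Their product bounds $\sqrt R$ from below, so the subtracted term is at most $1/(32d(L+1))$. Finally, $L+1\le38\ell$.

The $\mathbb R^{d+1}$-valued function $\Phi=(\sqrt5F,\sqrt6w^\circ)/\sqrt{11}$ therefore satisfies

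$$\mathbb E[\Phi\mid C]=0,\qquad\mathbb E[|\Phi|^2\mid C]\le1,\qquad|\Phi|\le R,\qquad Q(\Phi)\ge\eta:=\frac1{14000\,d\ell}.\tag{13}$$

Since $\sum_iQ(\Phi_i)\ge\eta$ and $\sum_i\mathbb E\Phi_i^2\le1$, some nonzero coordinate has $Q(\Phi_i)\ge\eta\,\mathbb E\Phi_i^2$. This proves (i). ∎

**Proof of (ii).** Take any $L\ge2$ with $4^L\alpha>1$. Put $R=2^L$, and use Lemma A.1 with $m_c$ the mean.

The reflection of an optimal coupling through the two means is optimal, and so is its average with the original. We may therefore apply (1) to the four points $\pm(x,y)$ and $\pm(\tilde x,\tilde y)$. Pair $\pm x$ with $\pm\tilde y$ and $\pm\tilde x$ with $\pm y$, choosing the better orientation in each case. This gives

$$|\langle x,\tilde y\rangle|+|\langle\tilde x,y\rangle|\le\langle x,y\rangle+\langle\tilde x,\tilde y\rangle.$$

Taking the two points equal shows that $\langle U,V\rangle\ge0$. If $|V|<R$ and $|\tilde U|<R$, rescaling as in Step 2 gives

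$$|\langle U,\tilde V\rangle|\le\langle U,V\rangle+\langle\tilde U,\tilde V\rangle.$$

Put $\Gamma=\langle\Psi(U),\Psi(\tilde V)\rangle$, so that $\mathbb E\Gamma=\gamma$. By (8),

$$\Gamma\le4W(U,\tilde V)\big(\langle U,V\rangle+\langle\tilde U,\tilde V\rangle\big)+\Gamma\,\mathbf 1\{|V|=R\}+\Gamma\,\mathbf 1\{|\tilde U|=R\}.\tag{14}$$

By Lemma A.2(b), the first term on the right has expectation at most $8Q(F)$. For the other two, define

$$A=\Psi(F)/R,\qquad B=R\,\mathbf 1\{|F|=R\}\,\mathbb E[\Psi(F)\mid C],\qquad H=A+B.$$

Integrating out $\tilde X'$ and $X$, respectively, shows that their expectations are

$$\mathbb E\langle A(X,C),B(X',C')\rangle\quad\text{and}\quad\mathbb E\langle B(X,C),A(X',C')\rangle.$$

All values of $A$ and $B$ are tuples of positive semidefinite matrices, so their inner products are nonnegative. The sum of these two expectations is thus at most $Q(H)$.

Next, $\Pr(|F|=R\mid C)\le R^{-2}$ gives $0\preceq\mathbb EH\preceq2\,\mathbb E\Psi(F)/R$ in each component. Since $R\ge4$, we have shown

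$$\gamma\le8Q(F)+Q(H),\qquad|\mathbb EH|^2\le\gamma/4.\tag{15}$$

Moreover, $\mathbb E|A|^2=\mathbb E|F|^4/R^2\le1$. Since $|\mathbb E[\Psi(F)\mid C]|\le1$, also $\mathbb E|B|^2\le1$. Hence $\mathbb E|H|^2\le4$, and (7) turns (15) into $\gamma\le12\lambda+\gamma/4$. It follows that

$$\lambda\ge\frac\gamma{16}\ge\frac1{16d(L+1)}.$$

The choice $L=\lceil\frac12\log(1/\alpha)\rceil+2$ has $L+1\le4\log(2/\alpha)$, which proves (ii). ∎

### A.4 Proof of Theorem 3.2

**Proof of (i).** Take $\Phi$ and $\eta$ from (13), with $\alpha=\frac12$. For $\xi$ uniform on $\{\pm1\}^{d+1}$, put $f_\xi=\langle\xi,\Phi\rangle$ and $v_\xi(C)=\mathbb E[f_\xi^2\mid C]$. Then $\mathbb E_\xi Q(f_\xi)\ge\eta$.

Each $v_\xi(c)$ is a positive semidefinite quadratic form in $\xi$ with trace at most one. Also $\mathbb E_\xi e^{\langle\xi,u\rangle^2/4}\le\sqrt2$ for unit vectors $u$. Diagonalization and Jensen's inequality therefore give $\mathbb E_\xi e^{v_\xi(c)/4}\le\sqrt2$.

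Let $g_\xi=f_\xi\mathbf 1\{v_\xi(C)\le t\}$. Using $v\mathbf 1\{v>t\}\le3e^{v/4-t/8}$ and Cauchy–Schwarz,

$$\mathbb E_\xi|Q(f_\xi)-Q(g_\xi)|\le2\,\mathbb E_\xi\big[\|f_\xi\|_2\|f_\xi-g_\xi\|_2\big]\le5e^{-t/16}.$$

Take $t=16\ln(10/\eta)=O(\ell)$. For some $\xi$, the function $f=g_\xi/\sqrt t$ then satisfies

$$\mathbb E[f\mid C]=0,\qquad\mathbb E[f^2\mid C]\le1,\qquad|f|\le2^M,\qquad Q(f)\gtrsim\frac1{d\ell^2},$$

with an integer $M=O(\ell)$.

We now make the conditional laws equal. When $f$ lies in the one-dimensional shell $S_k$, let $\hat f=2^k\operatorname{sgn}f$ with probability $|f|/2^k$, and $\hat f=0$ otherwise. The law $\mu_c$ of $\hat f$ given $C=c$ is centered. By Chebyshev's inequality, it gives each point $\pm2^k$ mass at most $4^{1-k}$.

Let $\mu$ give mass $4^{-k-1}$ to each point $\pm2^k$ for $0\le k\le M$. Place the remaining mass, which is at least $\frac13$, at zero. Then $\mu\ge\mu_c/16$.

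Output $Z=\hat f$ with probability $\frac1{16}$. Otherwise, draw $Z$ from the centered distribution $(16\mu-\mu_C)/15$. Given $C$, the output has law $\mu$, so it is independent of $C$. Moreover, $\mathbb E[Z\mid X,C]=f/16$ and $\operatorname{Var}Z=(M+1)/2$. Hence

$$\operatorname{Corr}(Z,Z')=\frac{Q(f)}{128(M+1)}\gtrsim\frac1{d\ell^3}.\qquad∎$$

**Proof of (ii).** Use (15) with $L=2$. Then $\gamma\ge1/(3d)$, $|F|\le4$ and $|H|\le8$.

For a standard Gaussian vector $\xi$ and vectors $|z|,|z'|\le\frac12$ with $t=\langle z,z'\rangle\ge0$,

$$\mathbb E_\xi[\sin\langle\xi,z\rangle\sin\langle\xi,z'\rangle]=e^{-(|z|^2+|z'|^2)/2}\sinh t\in[\tfrac34t,\ t].\tag{16}$$

If $Q(F)\ge\gamma/32$, take $f_\xi=\sin\langle\xi,F/8\rangle$. It has mean zero by symmetry. Since $\langle U,V\rangle\ge0$, (16) gives $\mathbb E_\xi Q(f_\xi)\gtrsim\gamma$.

Otherwise $Q(H)\ge3\gamma/4$, and we take $f_\xi=\sin\langle\xi,H/16\rangle$. Any two values of $H$ have nonnegative inner product. Applying (16) under $\Pi$ and under $P\otimes P$ gives

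$$\mathbb E_\xi\big[Q(f_\xi)-(\mathbb Ef_\xi)^2\big]\ge\frac{\frac34Q(H)-|\mathbb EH|^2}{256}\gtrsim\gamma.$$

In both cases, (6) gives a $\xi$ with $Q(f_\xi^\circ)\gtrsim1/d$. Let $Z\in\{\pm1\}$ have conditional mean $f_\xi^\circ/2\in[-1,1]$ given $(X,C)$. Then $Z$ is fair given $C$, and $\Pr(Z=Z')=\frac12+Q(f_\xi^\circ)/8$. ∎

### A.5 Proof of Theorem 5.1

**Proof of (i).** Let $r=\lceil d/2\rceil$. We use $2r-1\le d$ coordinates, indexed by $j=2,\dots,2r$.

*Construction.* A condition is $c=(a,\sigma)$, where $a$ is uniform on $\{1,\dots,r\}$ and the $\sigma_{k,j}$, $k\ge1$, are independent uniform signs. This condition space is a Cantor set, so it embeds in $[0,1]$. Define

$$v_k(c)=\big(\sigma_{k,j}\,2^{-(j-2a)^2}\big)_j.$$

The norm $|v_k(c)|$ does not depend on $k$, and its square is less than $2$. For two conditions,

$$\langle v_k(c),v_k(c')\rangle=4^{-(a-a')^2}\sum_j\sigma_{k,j}\sigma'_{k,j}\,4^{-(j-a-a')^2}.$$

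The term $j=a+a'$ in the sum has modulus one, and the other terms total at most $\frac23$ in modulus. The inner product thus has sign

$$\theta_k=\sigma_{k,a+a'}\,\sigma'_{k,a+a'}$$

and modulus at least $\tau:=4^{-r^2}$.

Put $\varepsilon=\tau/8$, and let $P_c$ be the law of

$$X=\sum_{k\ge1}\varepsilon^kb_kv_k(c),$$

where the $b_k$ are independent uniform signs. Since $\varepsilon<\frac12$, the point $X$ determines $(b_k)$. The family is atomless, symmetric and uniformly bounded. Also $|X|^2\le(1-\varepsilon)^{-2}\,\mathbb E_{P_c}|X|^2$, so $\kappa<2$.

*Optimal maps.* For any coupling of $P_c$ and $P_{c'}$, let $p_k=\Pr(b'_k\ne\theta_kb_k)$. Then $\mathbb Eb_kb'_k=\theta_k(1-2p_k)$. For $l>k$,

$$|\mathbb Eb_kb'_l|=|\mathbb E(b_k-\theta_kb'_k)b'_l|\le2p_k,$$

and similarly $|\mathbb Eb_lb'_k|\le2p_k$. Expanding the inner product gives

$$\mathbb E\langle X,X'\rangle\le\sum_k\varepsilon^{2k}|\langle v_k(c),v_k(c')\rangle|-\Big(2\tau-\frac{8\varepsilon}{1-\varepsilon}\Big)\sum_k\varepsilon^{2k}p_k.$$

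The bracket is positive. The coupling $b'_k=\theta_kb_k$ attains the first sum, so this bijection is the unique optimum.

*Retention.* Expand conditionally centered functions in the Walsh basis:

$$f=\sum_Sf_S(c)\prod_{k\in S}b_k,$$

where $S$ runs over nonempty finite sets. For fixed $S$, the variables $\sigma_{S,j}=\prod_{k\in S}\sigma_{k,j}$ are orthonormal as $j$ varies. Put $\hat f_S(a,j)=\mathbb E_\sigma[f_S(a,\sigma)\sigma_{S,j}]$. Then

$$\mathbb E[f(X,C)g(X',C')]=\frac1{r^2}\sum_S\sum_{a,a'}\hat f_S(a,a+a')\,\hat g_S(a',a+a').$$

Bessel's inequality gives $\sum_{a,a'}\hat f_S(a,a+a')^2\le r\|f_S\|_2^2$, and likewise for $g$. By Cauchy–Schwarz, the expectation has modulus at most $\|f\|_2\|g\|_2/r$. Equality holds for $f=g=b_1\sigma_{1,2a}$. ∎

**Proof of (ii).** Let $c=(i,k)$ be uniform on $\{1,\dots,d\}\times\{0,\dots,n-1\}$, and put

$$P_c=(1-4^{-k})\delta_0+\tfrac124^{-k}(\delta_{e_i}+\delta_{-e_i}).$$

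This family is symmetric and $4^{-n}$-spread, and $P_c$ has kurtosis $4^k$. For $i\ne i'$, every coupling is optimal, and we use the independent one. For $i=i'$, we use the monotone coupling.

Suppose $i=i'$ and $k<k'$. Then $X'\ne0$ implies $X=X'$. For centered $f\in L^2(P_c)$ and $g\in L^2(P_{c'})$,

$$|\mathbb Ef(X)g(X')|=|\mathbb Ef(X)(g(X')-g(0))|\le2^{k-k'}\|f\|_2\,\|g-g(0)\|_2\le2^{1+k-k'}\|f\|_2\|g\|_2.$$

The last step uses $g(0)^2\le\frac43\|g\|_2^2$. By symmetry, and by Cauchy–Schwarz when $k=k'$, the bound with constant $2^{1-|k-k'|}$ holds for all $k,k'$.

For any conditionally centered $f$, write $f_{i,k}$ for its restriction to the condition $(i,k)$. Pairs with $i\ne i'$ contribute zero, so

$$Q(f)\le\frac1{(dn)^2}\sum_i\sum_{k,k'}2^{1-|k-k'|}\|f_{i,k}\|_2\|f_{i,k'}\|_2\le\frac6{dn}\,\mathbb Ef^2.\qquad∎$$
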